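# Optimal Confidence Intervals for High-Dimensional Time Dependent Linear Models with Untrusted Auxiliary Samples

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine when, and by how much, auxiliary samples can shorten a confidence interval for one coefficient of a sparse time series regression. The interval must be honest: it must cover even if every source is misleading. We construct an interval that has finite-sample coverage for arbitrary sources and arbitrary exogenous errors. Its length adapts to the unknown error spectrum and to the unknown accuracy of the best source. A matching lower bound identifies the optimal length, up to constants, as an explicit functional of the spectrum, for all source errors above a resolution limit. Sources can improve the order of the length exactly when the error spectral density is not bounded away from zero. Lengths of order below $n^{-1/2}$ are attainable exactly when its reciprocal is not integrable. For a cointegrating regression with sparsity $s$ and $s\log p\le n^{2/3}$, the optimal length without sources is $(s\log p)^{3/4}/n$, and an accurate source reduces it to at most $(\log p)/n$.

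*Key words and phrases:* high-dimensional linear models; honest confidence intervals; minimax optimality; spectral density; transfer learning

## 1. Introduction

A short time series often comes with longer related series from other regions, firms or monitoring stations. One would like to use them to make sharper statements about the target series. Their similarity to the target is rarely known, so those statements should remain valid when the similarity fails.

Liu, Jia and Guo (in press) developed transfer learning for sparse regression with temporally dependent data. When the sources are close to the target, their debiased estimator has a smaller remainder than its single-task counterpart. Its confidence interval still has length of order $n^{-1/2}$, where $n$ is the target sample size, and they leave shortening it as an open problem. Three lines of work bear on this question.

1. For independent data, Li, Cai and Li (2022) obtained optimal transfer rates for estimation. Tian and Feng (2023) and Li et al. (2024) constructed intervals of length $n^{-1/2}$. Without sources, the minimax length is $n^{-1/2}+s\log p/n$ (Cai and Guo, 2017).

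2. The results on untrusted sources are negative. Chen et al. (2025) established limits on adaptation to an unknown source bias. Meng and Li (2026) proved that, for independent samples with bounded information per observation, no honest interval has length $o(n^{-1/2})$, even when all sources are unbiased.

3. Correlated noise can be exploited. Weighting frequencies by the inverse error spectrum goes back to Hannan (1963). Nobari and Gibberd (2024) studied a generalized least squares Lasso, and Kotekal and Gao (2023) studied sparse estimation in a correlated sequence model. Mei and Shi (2024) and Gao et al. (2024) treated estimation and debiasing with unit root regressors. These papers use a single sample.

This paper shows that serial dependence changes the answer given by the second line of work. Suppose the errors have little power at some frequencies. Those frequencies are very informative about a coefficient, but the error made in estimating the other coefficients masks them. An accurate source removes this masking. Moreover, the target residuals at the same frequencies show whether it has done so. The source can therefore be checked at a precision that the target sample could not reach by estimation.

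We make three contributions. First, we give an interval whose coverage needs no moment, mixing or stationarity condition on the errors, no similarity condition on the sources, and no sparsity of the precision matrix. Second, we bound its length by an explicit functional of the error spectrum and the error of the best source. Third, we prove that no honest interval does better, even one designed for the true spectrum and source accuracy. For white noise the formula reduces to that of Cai and Guo (2017). When the spectrum has a zero, transfer can shorten the interval by a polynomial factor.

Section 2 gives the model and the algorithm. Section 3 states the upper and lower bounds, Section 4 describes when auxiliary samples help, and Section 5 concludes. All proofs are in the Supplementary Material that follows.

We close with notation. We write $|\cdot|_q$ for the $\ell_q$ norm, $|\cdot|_0$ for the number of nonzero entries, and $|\cdot|_F$ for the Frobenius norm. The operator $H_s$ keeps the $s$ entries of largest magnitude and sets the others to zero. The vectors $e_i$ form the standard basis. The constants $c,C>0$ may change from line to line and depend only on the constants in the stated conditions. We write $a\asymp b$ if $ca\le b\le Ca$.

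## 2. Model and Method

### 2.1 High-dimensional linear model with auxiliary samples

The target sample satisfies
$$y_i=x_i^\top\beta^*+\epsilon_i,\quad i=1,\dots,n,\qquad |\beta^*|_0\le s,$$
or $y=X\beta^*+\epsilon$ with $X\in\mathbb R^{n\times p}$. The parameter of interest is $\beta_1^*$.

The auxiliary samples enter through estimates $\hat w^{(1)},\dots,\hat w^{(M)}\in\mathbb R^p$, computed by any method from individual or pooled sources. The case $M=0$ is allowed. Throughout,
$$m_0:=s\log p\le c_0n,\qquad n\le p,\qquad M\le p,$$
where $c_0$ is a sufficiently small constant.

### 2.2 Dependence assumptions on $\epsilon$ and $X$

**Condition 1.** As a random vector in $\mathbb R^{np}$, $X$ has the same law as $-X$ and has covariance at least $K^{-1}I$, where $K\ge1$. Every function $F$ that is 1-Lipschitz for $|\cdot|_F$ satisfies $\mathbb P(|F(X)-\mathrm EF(X)|>z)\le2e^{-z^2/K}$ for $z>0$.

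This holds for every centered stationary Gaussian process whose spectral density matrix has eigenvalues bounded away from zero and infinity, as in Basu and Michailidis (2015). Neither Gaussianity nor a rate of decay of dependence is required.

**Condition 2.** $X$ is independent of $(\epsilon,\hat w^{(1)},\dots,\hat w^{(M)})$.

The sources may share shocks with the target errors. Only Conditions 1 and 2 are needed for coverage. The next condition is used to describe the length.

**Condition 3.** The function $f\ge0$ is even, $2\pi$-periodic, integrable over a period and not almost everywhere zero. The interval $[0,\pi]$ splits into at most $B$ intervals on each of which $f$ is monotone. Also $\int_{2I}f\le B\int_If$ for every interval $I$, where $2I$ is the concentric interval of twice the length.

We normalize spectral densities so that white noise of unit variance has density one. Every stationary ARMA spectrum is within constant factors of such an $f$, including those with moving average roots on the unit circle. For a fixed moving average order, $B$ stays bounded as the roots approach the circle. The function $|\omega|^{2d}$ on $[-\pi,\pi]$ qualifies for every $d>-1/2$.

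**Example 1.** Let $\tilde y_i=\tilde x_i^\top\beta^*+u_i$ be a cointegrating regression. Suppose the increments of $\tilde x_i$ satisfy Condition 1, and $u_i$ is independent of them with spectral density bounded above and below. Differencing gives our model with $f\asymp|\omega|^2$. More generally, applying the filter of order $d$ that makes fractionally integrated regressors stationary gives $f\asymp|\omega|^{2d}$.

Deep spectral troughs also occur without differencing. The ARMA(1,3) errors simulated by Liu, Jia and Guo have about 450 times less power at frequency $\pi$ than at frequency zero.

### 2.3 Statistical inference via debiased estimators

Let $N=\lfloor n/4\rfloor$. Fix a smooth function $g$ on $\mathbb R$, supported in $[0,2]$, with $g(u)^2+g(u+1)^2=1$ on $[0,1]$. Define
$$\phi_\nu(i)=N^{-1/2}\,g\Big(\frac{i}{2N}\Big)\cos\frac{\pi\nu i}{N},\qquad 1\le\nu<N,\quad 1\le i\le n.$$
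Adding the terms $i$ and $i+2N$ shows that these vectors are orthonormal. For $G\subset\{1,\dots,N-1\}$, let $y_G,X_G,\epsilon_G$ have rows $\phi_\nu^\top y,\ \phi_\nu^\top X,\ \phi_\nu^\top\epsilon$ for $\nu\in G$.

To avoid division by zero, we assume that every $\phi_\nu^\top\epsilon$ is almost surely nonzero. Adding arbitrarily small Gaussian noise to $y$ ensures this.

Let $A$ be a large constant. A *band* is a set of at least $A\log p$ consecutive indices. The *blocks* $G_1,G_2,\dots$ are successive disjoint bands of size $b=\lceil Am_0\rceil$, with fewer than $b$ indices left over. Put
$$\hat\sigma_j(\beta)=b^{-1/2}|y_{G_j}-X_{G_j}\beta|_2,\qquad \hat J(\beta)=b\sum_j\hat\sigma_j(\beta)^{-2},\qquad T(\beta)=\{m_0/\hat J(\beta)\}^{1/2}.$$

**Algorithm 1: Construction of the honest interval**

*Input:* $X,y$, the source estimates, $s$, and constants $\kappa,A,A_1,C_1,C_2$.

**Step 1 (target fit).** Let $s'=\lceil1+4\kappa^8\rceil s$ and $\vartheta=1-\kappa^{-4}/4$. Starting from $\beta^0=0$, iterate
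$$\beta^{i+1}=H_{s'}\Big(\beta^i+\frac1{\kappa^2\hat J(\beta^i)}\sum_j\frac{X_{G_j}^\top(y_{G_j}-X_{G_j}\beta^i)}{\hat\sigma_j(\beta^i)^2}\Big).$$
Stop at the first $i$ with $\vartheta^i\hat\sigma_1(0)\le T(\beta^i)$. Record the candidate $\beta^i$ with score $T(\beta^i)$.

**Step 2 (source checks).** For each source $k$ and band $G$, let $\hat\delta$ minimize
$$O_{k,G}(\delta)=|G|^{-1/2}|y_G-X_G(\hat w^{(k)}+\delta)|_2+(\log p/|G|)^{1/2}|\delta|_1 .$$
Record the candidate $\hat w^{(k)}+\hat\delta$ with score $O_{k,G}(\hat\delta)$.

**Step 3 (selection).** Let $\tilde\beta$ be a candidate with the smallest score $\tilde T$, and set $\hat\beta=H_s(\tilde\beta)$. Let $\hat t$ be the least integer power of two that is at least $C_1\tilde T$. Put $\hat x=m_0\hat t^2$ and $\hat\sigma_j=\hat\sigma_j(\hat\beta)$.

**Step 4 (grouping).** Draw independent $\zeta_j\sim N(0,1)$, and give block $j$ the label $\ell_j=\lfloor\log(\hat\sigma_j^2+\hat x)+\zeta_j\rfloor$. For each label $\ell$ that occurs, let $G(\ell)$ be the union of its blocks and $n_\ell=|G(\ell)|$.

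**Step 5 (debiasing).** For each such $\ell$, put $Z=n_\ell^{-1/2}X_{G(\ell)}$, with columns $Z_i$, and compute
$$\hat\theta\in\arg\min_{\theta:\,\theta_1=1}\Big\{\tfrac12|Z\theta|_2^2+A_1\sqrt{\frac{\log p}{n_\ell}}\sum_{i\ge2}|\theta_i|\Big\},\qquad a_\ell=\frac{Z\hat\theta}{Z_1^\top Z\hat\theta},$$
with $a_\ell=0$ if the denominator vanishes. With $W=\sum_\ell n_\ell e^{-\ell}$, set
$$\hat\beta_1^{\rm db}=\hat\beta_1+\frac1W\sum_\ell e^{-\ell}\sqrt{n_\ell}\;a_\ell^\top(y_{G(\ell)}-X_{G(\ell)}\hat\beta),$$
$$\hat R=\frac{C_2}W\Big\{\Big(b\sum_je^{-2\ell_j}\hat\sigma_j^2\Big)^{1/2}+\sqrt{\hat x}\sum_\ell e^{-\ell}\sqrt{n_\ell}\Big\}.$$

*Output:* $\mathrm{CI}=[\hat\beta_1-\hat t,\hat\beta_1+\hat t]\cap[\hat\beta_1^{\rm db}-\hat R,\hat\beta_1^{\rm db}+\hat R]$.

The algorithm consists of a linearly convergent iteration and polynomially many convex programs. Its components have precedents. Step 1 combines Hannan's weighting with relaxed hard thresholding (Jain, Tewari and Kar, 2014). Step 2 is the correction step of Li, Cai and Li (2022), carried out on one band with the square-root Lasso (Belloni, Chernozhukov and Wang, 2011). Certifying an estimate through its residuals is the idea behind the confidence balls of Nickl and van de Geer (2013). Mei and Shi (2024) used about $s\log p$ low frequencies to bound a restricted eigenvalue.

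Step 4 randomizes to control selection effects, as in Dwork et al. (2015) and Zrnic and Jordan (2023). Step 5 is the nodewise correction of Zhang and Zhang (2014) and van de Geer et al. (2014). We analyze it conditionally on the errors, using the fact that $a_\ell$ is an odd Lipschitz function of the design.

## 3. Theoretical results

### 3.1 Coverage and length

**Theorem 1.** *Let $\alpha\in(0,1)$. The constant $c_0$ and the constants in Algorithm 1 can be chosen, depending only on $K$ and $\alpha$, so that under Conditions 1 and 2,*
$$\mathbb P\big(\beta_1^*\in\mathrm{CI}\mid\epsilon,\hat w^{(1)},\dots,\hat w^{(M)}\big)\ge1-\alpha\quad\text{almost surely.}$$

To describe the length, let $f^*$ be the quantile function of $f(\omega)$ for $\omega$ uniform on $[0,\pi]$. Define
$$J(x)=\frac n\pi\int_0^\pi\frac{d\omega}{f(\omega)+x},\qquad \tau(m)=f^*(m/n)^{1/2}.$$
Thus $J(x)$ measures the information about one coefficient after white noise of variance $x$ is added to the errors. The quantity $\tau(m)$ is the noise level at the $m$ quietest frequencies.

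The function $xJ(x)$ increases from $0$ to $n$. For $0<m<n$, let $r(m)>0$ solve $r^2J(r^2)=m$. The length function is
$$L(t)=\min\big\{t,\ J(m_0t^2)^{-1/2}\big\}.\tag{3.1}$$

For $\rho,h\ge0$, let $\mathcal A(\rho,h)$ be the event that, for some $k$,
$$\beta^*-\hat w^{(k)}=u+\delta\quad\text{with }|u|_2\le\rho,\ |\delta|_1\le h.$$
In the setting of Liu, Jia and Guo, $\delta$ is the contrast and $u$ is the estimation error in the source. We let $\mathcal A(\infty,0)$ be the sure event. Put
$$t(\rho,h)=\min\Big\{r(m_0),\ \rho+\inf_{\log p\le m\le m_0}\big[\tau(m)+h\sqrt{\log p/m}\,\big]\Big\}.\tag{3.2}$$

**Theorem 2.** *Assume Conditions 1–3. Let the errors be centered and weakly stationary, with spectral density at most $f$. For each $\eta>0$ there is $C=C(K,B,\alpha,\eta)$ such that, for all $\rho,h$,*
$$\mathbb P\big[\{|\mathrm{CI}|>C\,L(t(\rho,h))\}\cap\mathcal A(\rho,h)\big]\le\eta+p^{-1}.$$

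The algorithm does not use $f$, $\rho$ or $h$, and the errors need only two moments. The choice $\rho=\infty$ gives the bound $L(r(m_0))$ whatever the sources are, so there is no negative transfer in rate.

### 3.2 Optimality

Let $\mathcal G$ be the class of target models with the following properties:

- $|\beta^*|_0\le s$;
- the covariates are centered, stationary and Gaussian, with spectral eigenvalues in $[1/2,3/2]$;
- the errors are independent of the covariates and are centered, stationary and Gaussian, with nonsingular covariance matrix.

These models satisfy Condition 1 with $K=3$. Write $\mathbb P_{\beta,f}$ for the member with coefficient $\beta$, independent $N(0,I_p)$ covariates and error spectral density $f$.

**Theorem 3.** *Assume Condition 3, $4\le s\le p^{1/3}$ and $\alpha\le1/4$. Fix $w$ with $|w|_0\le s/2$, an integer $1\le q\le s/4$, and $\rho\in[0,\infty]$. Put*
$$t_-=\min\big\{r(m_0),\ \tau(1)+\min(\rho,r(q\log p))\big\}.$$
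*Let $\mathrm{CI}'$ be any interval. It may depend on $f,w,q,\rho$, and on auxiliary data that have a fixed law and are independent of the target sample.*

*(i) If $\mathrm{CI}'$ has coverage at least $1-\alpha$ over $\mathcal G$, then there is $\delta$ with $|\delta|_0\le q$ and $|\delta|_2\le\rho$ such that*
$$\mathbb P_{w+\delta,f}\{|\mathrm{CI}'|\ge cL(t_-)\}\ge1/4,$$
*where $c>0$ depends only on $B$.*

*(ii) If coverage is required only over $\{\mathbb P_{\beta,f}:|\beta|_0\le s\}$, the same conclusion holds with $J(t_-^2)^{-1/2}$ in place of $L(t_-)$.*

Here $w$ is a source coefficient that is known exactly, so the bound applies to auxiliary samples of any size.

**Corollary 1.** *Under the conditions of Theorem 3, let $\rho\ge\tau(\log p)$. The optimal worst-case length of an honest interval, over targets within Euclidean distance $\rho$ of the source estimate, has order*
$$L\big(\min\{\rho,r(m_0)\}\big).$$
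*Without sources it has order $L(r(m_0))$. Algorithm 1 attains these orders simultaneously for all such $\rho$ and all $f$ satisfying Condition 3.*

For $\rho<\tau(\log p)$, the two bounds differ by at most a constant times $\tau(\log p)/\tau(1)$. This ratio is bounded by a power of $\log p$.

## 4. When auxiliary samples help

**Corollary 2.** *Fix $f$, assume the conditions of Theorem 3, and let constants depend on $f$.*

*(i) If $f$ is bounded away from zero, the optimal length has order $n^{-1/2}+m_0/n$ for every $\rho\ge0$. Even an exact source gives no gain in order.*

*(ii) If $\operatorname{ess\,inf}f=0$, there are sequences $(n,p,s)$ along which an accurate source shortens the optimal interval by an unbounded factor.*

*(iii) If $\int_0^\pi 1/f<\infty$, no honest interval has length $o_{\mathbb P}(n^{-1/2})$ under $\mathbb P_{w,f}$. If $\int_0^\pi1/f=\infty$, Algorithm 1 has length $o_{\mathbb P}(n^{-1/2})$ on $\mathcal A(\rho,h)$ whenever $m_0t(\rho,h)^2\to0$.*

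**Corollary 3.** *Let $f\asymp|\omega|^{2d}$ with $d>1/2$. Then $r(m)\asymp\tau(m)\asymp(m/n)^d$ for $m\le m_0$, and*
$$L(t)\asymp\min\Big\{t,\ n^{-1/2}(m_0t^2)^{\frac12-\frac1{4d}}+t\sqrt{m_0/n}\Big\}.$$
*Under the conditions of Theorem 3, the optimal length over $\ell_1$ contrasts of size $h\ge(\log p/n)^d$ has order $L(t_h)$, where*
$$t_h=\min\big\{(m_0/n)^d,\ (h^2\log p/n)^{d/(2d+1)}\big\}.$$

For the cointegrating regression of Example 1, with $s\ge\log p$ and $m_0\le n^{2/3}$, we obtain Table 1.

**Table 1:** Optimal honest length when $f\asymp|\omega|^2$.

| Euclidean error of the source | Optimal length |
|---|---|
| $\rho\ge m_0/n$, or no source | $m_0^{3/4}/n$ |
| $\sqrt{m_0}/n\le\rho\le m_0/n$ | $m_0^{1/4}(\rho/n)^{1/2}$ |
| $(\log p)/n\le\rho\le\sqrt{m_0}/n$ | $\rho$ |

Suppose, for instance, that a source of length $n_1\le p$ happens to follow the target model. Applying Step 1 to it gives $\rho=O_{\mathbb P}(m_0/n_1)$. For $n\le n_1\le n\sqrt{m_0}$, the length bound shrinks by the factor $\sqrt{n/n_1}$, while coverage remains protected against the source being wrong.

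**Remark 1.** The gain does not depend on the breadth of the class $\mathcal G$. By Theorem 3(ii), a target-only interval needs length of order $m_0^{d-1/2}n^{-d}$ even when the covariates are known to be independent standard normal and $f$ is known. With an accurate source and neither piece of knowledge, Algorithm 1 attains $(\log p)^dn^{-d}$.

**Remark 2.** The method also detects transferable sources. Let $S_k=\min_GO_{k,G}(0)$. Lemmas 1 and 4 show that, simultaneously in $k$, $S_k\asymp|\hat w^{(k)}-\beta^*|_2+\sigma_{\min}$, where $\sigma_{\min}=O_{\mathbb P}(\tau(\log p))$ does not depend on $k$. In Example 1 this measures discrepancies, up to constants, down to order $(\log p)/n$. The detection guarantee of Liu, Jia and Guo requires a separation of constant order.

## 5. Conclusion

The error spectrum decides whether untrusted auxiliary data can shorten a confidence interval. Formulas (3.1) and (3.2) quantify the gain, and one procedure attains it without knowing the spectrum or which sources are useful.

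Several limitations remain. The results concern rates, and the constants are conservative. As in Cai and Guo (2017), the procedure needs bounds on the sparsity and on the design constant. Condition 1 excludes the heavy-tailed covariates allowed by Liu, Jia and Guo, and Condition 2 excludes feedback from errors to covariates. Over design classes narrower than $\mathcal G$, the optimal length may lie between the two bounds of Theorem 3.

## Supplementary Material

In S1–S3 we condition on $\epsilon$ and the source estimates. Write
$$\delta_k=\beta^*-\hat w^{(k)},\qquad \sigma_G=|G|^{-1/2}|\epsilon_G|_2,\qquad \sigma_j=\sigma_{G_j},$$
$$J_\epsilon(x)=b\sum_j\frac1{\sigma_j^2+x},\qquad r_\epsilon=\{m_0/J_\epsilon(0)\}^{1/2}.$$
Until $A$ is fixed in S2, the constants $c,C$ do not depend on it.

### S1. The design

**Lemma 1.** *There are $\kappa\ge2$ and $c_1>0$, depending only on $K$, with the following property. Put $s_m=\lfloor c_1m/\log p\rfloor$. If $A$ is large enough, the following statements hold on an event $\mathcal E$ of probability at least $1-p^{-1}$.*

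*(a) Let $G$ be a band or a nonempty union of blocks, and let $\gamma\in\{0,1\}$. Let $v$ be an $s_{|G|}$-sparse vector, possibly plus a multiple of one $\delta_k$. Then*
$$\kappa^{-1}(\gamma\sigma_G+|v|_2)\le|G|^{-1/2}|\gamma\epsilon_G+X_Gv|_2\le\kappa(\gamma\sigma_G+|v|_2).$$

*(b) For every block $j$ and every $z\ge0$,*
$$|X_{G_j}^\top\epsilon_{G_j}|_\infty\le C\sigma_j\sqrt{b\log p},\qquad \Big|\sum_{j:\sigma_j>z}\frac{X_{G_j}^\top\epsilon_{G_j}}{\sigma_j^2}\Big|_\infty\le C\Big(b\log p\sum_{j:\sigma_j>z}\sigma_j^{-2}\Big)^{1/2}.$$

*Proof.* Fix $G$ of size $m$, a support of size $s_m$, and a source. Allowing real $\gamma$, the pairs $(\gamma,v)$ form a space of dimension at most $s_m+2$. Give it the norm $(\gamma^2\sigma_G^2+|v|_2^2)^{1/2}$.

For a unit pair, $F=|\gamma\epsilon_G+X_Gv|_2$ is 1-Lipschitz in $X$. Condition 1 gives $m/K\le\mathrm EF^2\le2Km$ and $\operatorname{Var}F\le2K$. Hence $c\le F/\sqrt m\le C$ except with probability $2e^{-cm}$. A net of small constant mesh has at most $C^{s_m+2}$ points, and it extends both bounds to the whole space.

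There are at most $(M+1)p^{s_m}$ such spaces. For small $c_1$ and large $A$, the failure probability for $G$ is therefore at most $e^{-cm/2}$. There are at most $n^2$ bands and at most $n^j$ unions of $j$ blocks. A union bound proves (a).

Part (b) concerns at most $2np$ centered linear forms in $X$. By orthonormality, their Lipschitz constants are $\sigma_j\sqrt b$ and $(b\sum_{\sigma_j>z}\sigma_j^{-2})^{1/2}$. Condition 1 and a union bound finish the proof. ∎

### S2. The certified radius

Define
$$t_\epsilon=\min\Big\{r_\epsilon,\ \min_{k,G,\delta}\big[\sigma_G+|\delta_k-\delta|_2+(\log p/|G|)^{1/2}|\delta|_1\big]\Big\},$$
where $G$ ranges over bands. This positive number does not depend on $X$.

**Lemma 2.** *For suitable $A$ and $C_1$, on $\mathcal E$ we have $|\hat\beta-\beta^*|_2\le\hat t$ and $\hat t\asymp t_\epsilon$.*

*Proof.* Take $A$ large enough that $s_b\ge3s'$ and $s_m\ge4$ whenever $m\ge A\log p$.

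*The target candidate.* Let $\beta$ be $s'$-sparse and $u=\beta^*-\beta$. We omit the argument $\beta$ from $\hat\sigma_j$ and $\hat J$. Lemma 1(a) gives
$$\kappa^{-1}(\sigma_j+|u|_2)\le\hat\sigma_j\le\kappa(\sigma_j+|u|_2),\qquad|\hat\sigma_j-\sigma_j|\le\kappa|u|_2.\tag{S.1}$$
Since $\sigma_j^{-2}\le J_\epsilon(0)/b$, we have $\hat\sigma_j^2\le C\sigma_j^2\{1+|u|_2^2J_\epsilon(0)/b\}$. Therefore
$$r_\epsilon/\kappa\le T(\beta)\le C(r_\epsilon+A^{-1/2}|u|_2).\tag{S.2}$$

Let $\xi=\hat J^{-1}\sum_j\hat\sigma_j^{-2}X_{G_j}^\top\epsilon_{G_j}$. We compare its weights with $\pi_j=\sigma_j^{-2}\mathbb I\{\sigma_j>|u|_2\}$. By (S.1), in both cases of the indicator,
$$\pi_j\le C\hat\sigma_j^{-2},\qquad|\hat\sigma_j^{-2}-\pi_j|\le C\hat\sigma_j^{-2}|u|_2/\sigma_j.$$
Apply the second bound of Lemma 1(b) to the weights $\pi_j$, and the first to the differences. This gives
$$\sqrt s\,|\xi|_\infty\le CT(\beta)+CA^{-1/2}|u|_2.\tag{S.3}$$

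Let $v$ be the vector that Step 1 thresholds when started at $\beta$. Let $S_+$ be the set of retained coordinates and $S_*$ the support of $\beta^*$. Every entry of $v$ on $S_*\setminus S_+$ is at most as large in magnitude as each of the at least $s'-s$ entries on $S_+\setminus S_*$. Hence
$$|H_{s'}(v)-\beta^*|_2\le\Big(1+\sqrt{\frac s{s'-s}}\Big)|(v-\beta^*)_S|_2,\qquad S=S_+\cup S_*\cup\operatorname{supp}\beta.$$

Now $v-\beta^*=-(I-\kappa^{-2}\hat\Sigma)u+\kappa^{-2}\xi$, where $\hat\Sigma$ is a convex combination of the matrices $X_{G_j}^\top X_{G_j}/b$. The eigenvalues of $\hat\Sigma_{SS}$ lie in $[\kappa^{-2},\kappa^2]$, and $\sqrt{s/(s'-s)}\le\kappa^{-4}/2$. Together with (S.2) and (S.3), this gives, for large $A$,
$$|H_{s'}(v)-\beta^*|_2\le(1-\kappa^{-4}/2+CA^{-1/2})|u|_2+Cr_\epsilon\le\vartheta|u|_2+Cr_\epsilon.$$

By (S.1), $|\beta^*|_2\le\kappa\hat\sigma_1(0)$. Thus $|\beta^i-\beta^*|_2\le\kappa\vartheta^i\hat\sigma_1(0)+Cr_\epsilon$. By (S.2), the iteration stops within $C\log(2+\hat\sigma_1(0)/r_\epsilon)$ steps, and at that point $|\beta^i-\beta^*|_2\le CT(\beta^i)$. Substituting this into (S.2) gives $T(\beta^i)\asymp r_\epsilon$ for large $A$. We now fix $A$.

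*The source candidates.* Let $m=|G|$ and $\lambda=\sqrt{\log p/m}$. Split any $\delta$ into $s_m$-sparse pieces $\delta^{[0]},\delta^{[1]},\dots$ in decreasing order of magnitude. Then
$$\sum_{i\ge1}|\delta^{[i]}|_2\le|\delta|_1/\sqrt{s_m}\le C\lambda|\delta|_1.$$
Apply Lemma 1(a) with $\gamma=1$ to $\delta_k-\delta^{[0]}$, and with $\gamma=0$ to the other pieces. Uniformly in $\delta$,
$$O_{k,G}(\delta)\asymp\sigma_G+|\delta_k-\delta|_2+\lambda|\delta|_1.$$

Every candidate therefore has error at most $C$ times its score, and $\tilde T\asymp t_\epsilon$. Finally, $|H_s(\tilde\beta)-\beta^*|_2\le2|\tilde\beta-\beta^*|_2$, because $H_s(\tilde\beta)$ is a nearest $s$-sparse vector to $\tilde\beta$. Choosing $C_1$ large completes the proof. ∎

### S3. Proof of Theorem 1

Let $\mathcal D\supset\mathcal E$ be the set of designs for which Lemma 1(a) holds with $\gamma=0$, for all unions of blocks and all $s_{|G|}$-sparse $v$. Note that $\mathcal D=-\mathcal D$. Set $A_1^2=8\kappa^4/c_1$.

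**Lemma 3.** *Fix a union of blocks $G$ of size $m$. Let $Z=X_G/\sqrt m$, and let $a$ be computed from $Z$ as in Step 5. On $\mathcal D$,*
$$a^\top Z_1=1,\qquad\max_{i\ge2}|a^\top Z_i|\le C\sqrt{\log p/m},$$
*and $a$ is an odd, $C$-Lipschitz function of $Z$.*

*Proof.* Write $\lambda=A_1\sqrt{\log p/m}$ and $z=Z\hat\theta$. Comparison with $\theta=e_1$ gives $|z|_2\le\kappa$. For $i\ge2$, the optimality conditions give $|Z_i^\top z|\le\lambda$, with $Z_i^\top z=-\lambda\operatorname{sign}\hat\theta_i$ when $\hat\theta_i\ne0$.

Any $q\le s_m$ such active indices satisfy $q\lambda^2\le\kappa^2|z|_2^2\le\kappa^4$, which forces $q\le s_m/4$. Hence $|\hat\theta|_0\le s_m/2$. It follows that $|\hat\theta|_2\le\kappa^2$ and $|z|_2\ge\kappa^{-1}$. Consequently
$$Z_1^\top z=|z|_2^2+\lambda\sum_{i\ge2}|\hat\theta_i|\ge\kappa^{-2},$$
which proves the first two claims.

Let $Z',\hat\theta'$ come from another design in $\mathcal D$, and put $\Delta=\hat\theta-\hat\theta'$. This vector is $s_m$-sparse and $\Delta_1=0$. Monotonicity of the subdifferential gives $\langle Z\hat\theta,Z\Delta\rangle\le\langle Z'\hat\theta',Z'\Delta\rangle$. Therefore
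$$\kappa^{-2}|\Delta|_2^2\le|Z\Delta|_2^2\le\langle Z'\hat\theta',Z'\Delta\rangle-\langle Z\hat\theta',Z\Delta\rangle\le2\kappa^3|Z-Z'|_F|\Delta|_2.$$
Thus $\hat\theta$ is unique and Lipschitz, and so are $z$ and $a$. Replacing $Z$ by $-Z$ leaves $\hat\theta$ unchanged and changes the sign of $a$. ∎

*Bias.* Write $\boldsymbol\ell=(\ell_j)$ and
$$U_{\boldsymbol\ell}(X)=\sum_\ell e^{-\ell}\sqrt{n_\ell}\,a_\ell^\top\epsilon_{G(\ell)},\qquad V_{\boldsymbol\ell}=\Big(b\sum_je^{-2\ell_j}\sigma_j^2\Big)^{1/2}.$$
On $\mathcal E$ we have $|\hat\beta-\beta^*|_1\le\sqrt{2s}\,\hat t$. Lemma 3 then gives
$$|W(\hat\beta_1^{\rm db}-\beta_1^*)-U_{\boldsymbol\ell}(X)|\le C\sqrt{\hat x}\sum_\ell e^{-\ell}\sqrt{n_\ell}.\tag{S.4}$$

*Fixed labels.* By Lemma 3, orthonormality and the Cauchy–Schwarz inequality, $U_{\boldsymbol\ell}$ is odd and $CV_{\boldsymbol\ell}$-Lipschitz on $\mathcal D$. Extend it to $\mathbb R^{n\times p}$ with the same Lipschitz constant and take the odd part of the extension. The result agrees with $U_{\boldsymbol\ell}$ on $\mathcal D$ and has mean zero. Hence the set
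$$\mathcal B(\boldsymbol\ell)=\{X\in\mathcal D:|U_{\boldsymbol\ell}(X)|>zV_{\boldsymbol\ell}\}$$
satisfies
$$\mathbb P\{X\in\mathcal B(\boldsymbol\ell)\}\le2e^{-cz^2}.\tag{S.5}$$

*Selected labels.* By Lemma 2, on $\mathcal E$ the value $\hat t$ lies in a set $\mathcal T$ of at most $C$ powers of two. This set does not depend on $X$. For $t\in\mathcal T$, define the labels
$$\ell_j^t=\lfloor\log(\sigma_j^2+m_0t^2)+\zeta_j\rfloor,$$
which are independent of $X$. On $\mathcal E\cap\{\hat t=t\}$, (S.1) and $t\le Cr_\epsilon$ give
$$\sum_j\Big(\log\frac{\hat\sigma_j^2+m_0t^2}{\sigma_j^2+m_0t^2}\Big)^2\le Ct^2\sum_j\sigma_j^{-2}=\frac{Ct^2m_0}{b\,r_\epsilon^2}\le C.$$

For any Borel set $E$, the Cauchy–Schwarz inequality gives
$$N(\mu',I)(E)\le e^{|\mu-\mu'|_2^2/2}\,\{N(\mu,I)(E)\}^{1/2}.$$
Apply this to $\zeta$ with $X$ fixed. Then integrate over $X$, using Jensen's inequality and (S.5):
$$\mathbb P[\mathcal E\cap\{X\in\mathcal B(\boldsymbol\ell)\}]\le C\sum_{t\in\mathcal T}\mathbb P\{X\in\mathcal B(\boldsymbol\ell^t)\}^{1/2}\le Ce^{-cz^2/2}.$$

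Choose $z$ so that this is at most $\alpha/2$, and $c_0$ so that $p^{-1}\le\alpha/2$. On the rest of $\mathcal E$, (S.4) and $\sigma_j\le\kappa\hat\sigma_j$ give $|\hat\beta_1^{\rm db}-\beta_1^*|\le\hat R$ for large $C_2$. Lemma 2 gives $|\hat\beta_1-\beta_1^*|\le\hat t$. ∎

### S4. Proof of Theorem 2

Condition 3 provides an integer $D=D(B)\ge1$ such that
$$\int_{I'}f\le C(|I'|/|I|)^D\int_If\quad\text{for intervals }I\subset I'.\tag{S.6}$$
Let $f_n(\omega)$ be the mean of $f$ over $[\omega-1/n,\omega+1/n]$. Put $\mathcal K(\omega)=n(1+n|\omega|)^{-D-2}$, with distances taken on the circle. By (S.6),
$$f_n(\omega)\le C(1+n|\omega-\omega'|)^Df_n(\omega'),\qquad\mathcal K*f\le Cf_n.\tag{S.7}$$

Let $\mathcal N(\lambda)$ be $n/\pi$ times the measure of $\{\omega\in[0,\pi]:f(\omega)\le\lambda\}$. By piecewise monotonicity,
$$\{f\le\lambda\}\text{ contains an interval of length }\pi\mathcal N(\lambda)/(Bn).\tag{S.8}$$

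**Lemma 4.** *Under the conditions of Theorem 2:*

*(a) for each $m\in[\log p,m_0]$, some nonrandom band $G$ of size $\lceil Am\rceil$ has $\mathrm E\sigma_G^2\le C\tau(m)^2$;*

*(b) $\mathrm E\{1/J_\epsilon(x)\}\le C/J(x)$ for all $x\ge r(m_0)^2$.*

*Proof.* Since $g$ is smooth, repeated summation by parts bounds the squared Fourier transform of $\phi_\nu$ by $C\sum_\pm\mathcal K(\omega\pm\pi\nu/N)$. So (S.7) gives $\mathrm E(\phi_\nu^\top\epsilon)^2\le Cf_n(\pi\nu/N)$.

With (S.6), this has the following consequence. Suppose $f\le\lambda$ on an interval of length at least $c|G|/n$ that lies within $C|G|/n$ of the frequencies of a band $G$. Then $\mathrm E\sigma_G^2\le C'\lambda$. Part (a) follows from (S.8) with $\lambda=\tau(m)^2$.

For (b), suppose $\mathcal N(\lambda)\ge m_0/2$. At least $c\mathcal N(\lambda)/b$ blocks lie within $Cb/n$ of the interval in (S.8), and each has $\mathrm E\sigma_j^2\le C\lambda$. Using $(v+x)^{-1}=\int_v^\infty(\lambda+x)^{-2}d\lambda$, we get
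$$b\sum_j\frac1{\mathrm E\sigma_j^2+x}\ge c\int_0^\infty\frac{\mathcal N(\lambda)-m_0/2}{(\lambda+x)^2}\,d\lambda=c\Big\{J(x)-\frac{m_0}{2x}\Big\}\ge\frac c2J(x).$$
The harmonic mean is concave, so Jensen's inequality proves (b). ∎

Put $t=t(\rho,h)$. Since $J_\epsilon$ is decreasing, Lemma 4(b) gives $\mathrm Er_\epsilon^2\le Cr(m_0)^2$. Apply Lemma 4(a) at an $m$ that attains the infimum in (3.2) within a factor of two. By Markov's inequality and Lemma 2, $\hat t\le Ct$ on $\mathcal E\cap\mathcal A(\rho,h)$, outside an event of probability $\eta/2$.

If $m_0t^2<r(m_0)^2$, then $m_0t^2J(m_0t^2)<m_0$. In this case $L(t)=t$, and $|\mathrm{CI}|\le2\hat t$ finishes the proof.

Otherwise, put $v_j=\hat\sigma_j^2+\hat x$ and $\tilde J=b\sum_jv_j^{-1}$. We have $e^{-\zeta_j}\le v_je^{-\ell_j}\le e^{1-\zeta_j}$. Taking expectations over $\zeta$, with Jensen's inequality for the first bound,
$$\mathrm E_\zeta W^{-2}\le C\tilde J^{-2},\qquad\mathrm E_\zeta\,b\sum_je^{-2\ell_j}\hat\sigma_j^2\le C\tilde J.$$
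The Cauchy–Schwarz inequality with the summable weights $e^{-|\ell-\log\hat x|}$ gives
$$\hat x\,\mathrm E_\zeta\Big(\sum_\ell e^{-\ell}\sqrt{n_\ell}\Big)^2\le Cb\sum_j\mathrm E_\zeta(e^{-\ell_j}+\hat x^2e^{-3\ell_j})\le C\tilde J,$$
where we used $v_j\ge\hat x$. Hence $\mathrm E_\zeta\hat R\le C\tilde J^{-1/2}$.

On $\mathcal E\cap\{\hat t\le Ct\}$, (S.1) gives $\tilde J\ge cJ_\epsilon(m_0t^2)$. Lemma 4(b) and Markov's inequality now give $\hat R\le CJ(m_0t^2)^{-1/2}$ outside a further event of probability $\eta/2$. Since $|\mathrm{CI}|\le2\min(\hat t,\hat R)$, the theorem follows. ∎

### S5. Proof of Theorem 3

We use the following theorem of Mastroianni and Totik (2000, Theorem 3.1). If $f$ is a doubling weight, then every trigonometric polynomial $P$ of degree at most $n$ satisfies $\int|P|^2f\asymp\int|P|^2f_n$, with constants depending only on the doubling constant.

Put $\omega_\nu=\pi\nu/n$ for $\nu=1,\dots,2n$. For an even function $\varphi$, let $\mathrm C[\varphi]$ be the $2n\times2n$ circulant matrix with eigenvalues $\varphi(\omega_\nu)$. Let $\Gamma$ be the $n\times n$ covariance matrix with spectral density $f$, and put
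$$\Lambda(x)=n\int_0^1\log\{1+x/f^*(u)\}\,du.$$
The averaging windows around the $\omega_\nu$ are disjoint, so Jensen's inequality gives
$$\sum_\nu\frac1{f_n(\omega_\nu)+x}\le\pi J(x),\qquad\sum_\nu\log\Big(1+\frac x{f_n(\omega_\nu)}\Big)\le\pi\Lambda(x).\tag{S.9}$$

**Lemma 5.** *(a) For $0<u\le u'\le1/2$, $f^*(u')\le C(u'/u)^Df^*(u)$. Also $\min f_n\ge c\tau(1)^2$.*

*(b) For each $\gamma>0$ there is $\eta=\eta(B,\gamma)>0$ such that $\Lambda(\eta r(m)^2)\le\gamma m$ for all $m\le n/4$. In particular, $r(m/8)\ge cr(m)$.*

*(c) For some $c_2\in(0,1]$, the leading $n\times n$ block of $\mathrm C[c_2f_n]$ is at most $\Gamma$ in the positive semidefinite order.*

*Proof.* (a) By (S.8), $f\le f^*(u)$ on an interval of length $\pi u/B$. Enlarge it within $[0,\pi]$ to length $2\pi u'$. By (S.6) and Markov's inequality, $f\le C(u'/u)^Df^*(u)$ on half of the larger interval. This proves the first claim. On at least half of any window of length $2/n$, we have $f\ge f^*(1/(2\pi n))$. The second claim now follows from the first.

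(b) Put $r=r(m)$ and $u'=2m/n$. Then $f^*(u')\ge r^2$, since otherwise $r^2J(r^2)>m$. Split the integral at $u'$ and use (a):
$$\Lambda(\eta r^2)\le2m\int_0^1\log(1+C\eta u^{-D})\,du+2\eta r^2J(r^2).$$
This is at most $\gamma m$ for small $\eta$. The last assertion follows from $xJ(x)\le\Lambda(x)$.

(c) For $z\in\mathbb R^n$, let $P(\omega)=\sum_{l=1}^nz_le^{\mathrm il\omega}$. Choose a smooth, compactly supported $\chi$ that equals one on $[-1,1]$. The kernel with Fourier coefficients $\chi(l/n)$ reproduces $P$ and is bounded in modulus by $C\mathcal K$. Hence $|P|^2\le C\mathcal K*|P|^2$. By (S.7) and the cited theorem,
$$\frac1{2n}\sum_\nu f_n(\omega_\nu)|P(\omega_\nu)|^2\le C\int|P|^2f_n\le C'z^\top\Gamma z.\qquad∎$$

The next lemma is a version of the second-moment calculation of Verzelen (2012) and Cai and Guo (2017). Let $X_{-1}$ be a $2n\times(p-1)$ matrix of independent standard normals. For $q\le p^{1/3}$, let $\Pi_q$ be the uniform law on vectors that have $q$ entries equal to $q^{-1/2}$ among coordinates $2,\dots,p$, and zeros elsewhere.

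**Lemma 6.** *Let $\theta\sim\Pi_q$ be independent of $X_{-1}$, and let $\xi=X_{-1}\theta$. Let $Y$ be a fixed linear function of $\xi$ plus independent, centered, nonsingular Gaussian noise. Put $R=\operatorname{Cov}\{\mathrm E(\xi\mid Y)\}$. Suppose $-\log\det(I-R)\le(q/4)\log p$ and $p$ is large. Then the law of $(X_{-1},Y)$ is within total variation $1/16$ of the product of its marginals.*

*Proof.* Let $\mathcal L_\theta$ be the likelihood ratio, given $\theta$, against the product law. Mehler's formula in the canonical coordinates of $(Y,\xi)$ gives
$$\mathrm E(\mathcal L_\theta\mathcal L_{\theta'})=\det\{I-(\theta^\top\theta')R\}^{-1}.$$
By convexity of $-\log(1-z)$, this is at most $p^{O/4}$, where $O=q\,\theta^\top\theta'$ is the overlap of the two supports. Comparing the hypergeometric law with the binomial,
$$1+\chi^2\le\mathrm Ep^{O/4}\le\exp\{q^2p^{1/4}/(p-1)\}\le\exp(2p^{-1/12}).$$
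The right side tends to one. ∎

*Reduction.* Subtracting $Xw$ from $y$, we may describe coefficients by their difference from $w$. We construct experiments with $2n$ observations and circulant error covariance. We then keep the first $n$ observations and add independent Gaussian noise to the responses. Its covariance is $\Gamma$ minus the leading block of $\mathrm C[c_2f_n]$, which is allowed by Lemma 5(c).

This operation does not increase total variation. It turns the error covariance $\mathrm C[c_2f_n]$ into $\Gamma$. It turns any positive definite circulant covariance into a positive definite Toeplitz matrix, which is the covariance of a segment of a stationary Gaussian process. Below, $X_1$ is the first column of the design and $t=t_-$.

*The first hypothesis.* Put $\rho'=\eta_0\min\{\rho,r(q\log p)\}$. Under $P_0$, the design entries are independent standard normal, the coefficient is $\rho'\theta$ with $\theta\sim\Pi_q$, and the error covariance is $\mathrm C[c_2f_n]$.

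Set $v=c_2f_n+\rho'^2$ and $V=\mathrm C[v]$. Let $Q_0$ have the same design, with $y\sim N(0,V)$ independent of it. Apply Lemma 6 with $Y=(X_1,y)$, for which $R=\rho'^2V^{-1}$. By (S.9) and Lemma 5(b), its hypothesis holds for small $\eta_0$. Thus $\mathrm{TV}(P_0,Q_0)\le1/16$.

Fix this $\eta_0$. Lemma 5(a), (S.9) and $t\le r(m_0)$ give
$$v\ge ct^2,\qquad\operatorname{tr}V^{-1}\le CJ(t^2)\le Cm_0/t^2.\tag{S.10}$$

*Proof of (ii).* Apply the map $y\mapsto y+aX_1$ to $P_0$ and $Q_0$, and call the images $P_1$ and $Q_1$. Then
$$\mathrm{KL}(Q_1,Q_0)=\tfrac12a^2\operatorname{tr}V^{-1}\le Ca^2J(t^2).$$
For $a=cJ(t^2)^{-1/2}$, Pinsker's inequality and the triangle inequality give $\mathrm{TV}(P_0,P_1)\le1/4$.

The first coefficient is $w_1$ under $P_0$ and $w_1+a$ under $P_1$. An honest interval therefore contains both values with $P_0$-probability at least $1-2\alpha-1/4\ge1/4$. The same holds for some $\delta=\rho'\theta$ in the support of the prior.

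*Proof of (i).* We hide the shift in $\beta_1^*$ behind a correlation between covariates, as Cai and Guo (2017) do, but place that correlation only at the quiet frequencies.

Put $x=m_0t^2$ and $\psi_0=x/(x+v)$. Let $\psi$ be the convolution of $\psi_0$ with the probability kernel proportional to
$$\{\sin(n'\omega/2)/\sin(\omega/2)\}^{2D+2},\qquad n'=\lfloor n/(D+1)\rfloor.$$
This kernel has degree less than $n$ and is at most $C\mathcal K$. Both $\psi_0$ and $1-\psi_0$ inherit the first inequality in (S.7). Therefore $0\le\psi\le C\psi_0$ and $0\le1-\psi\le C(1-\psi_0)$. Writing $\psi_\nu,v_\nu$ for the values at $\omega_\nu$, (S.9) gives
$$\sum_\nu\psi_\nu^2\le CxJ(x),\qquad\sum_\nu\frac{(1-\psi_\nu)^2}{v_\nu}\le CJ(x).\tag{S.11}$$

For a small $\eta\le1/2$, set
$$a=\eta^2L(t),\qquad t_1=\eta t,\qquad\gamma=a/t_1\le\eta,\qquad\Psi=\mathrm C[\psi],\qquad q_1=\lfloor s/4\rfloor.$$
Under $P_1$, draw $\theta\sim\Pi_{q_1}$ and let $\xi=X_{-1}\theta$. With an independent standard normal vector $\xi'$, put
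$$X_1=\gamma\Psi\xi+(I-\gamma^2\Psi^2)^{1/2}\xi',\qquad y=aX_1-t_1\xi+\epsilon.$$
Here $\epsilon$ is independent and Gaussian, with covariance $V-(a^2+t_1^2)I+2a^2\Psi$. By (S.10), this matrix is positive definite for small $\eta$.

Because $\psi$ has degree less than $n$, the first $n$ design rows are, given $\theta$, a segment of the stationary Gaussian process with spectral density $I+\gamma\psi(\omega)(e_1\theta^\top+\theta e_1^\top)$. The coefficient $w+ae_1-t_1\theta$ has at most $s$ nonzero entries. After the reduction, each component of $P_1$ therefore lies in $\mathcal G$.

Direct calculation gives
$$\operatorname{Cov}X_1=I,\quad\operatorname{Cov}y=V,\quad\operatorname{Cov}(y,X_1)=a(I-\Psi),\quad\operatorname{Cov}(y,\xi)=-t_1(I-\gamma^2\Psi).$$
All these matrices are diagonal in the real Fourier basis. At frequency $\nu$, the correlation of $X_1$ and $y$ is $\varrho_\nu=a(1-\psi_\nu)/\sqrt{v_\nu}$, which is at most $1/2$ for small $\eta$. For $Y=(X_1,y)$, the eigenvalues of $R$ thus satisfy
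$$R_\nu\le2(\gamma^2\psi_\nu^2+t_1^2/v_\nu)\le C\eta^2\le1/2.$$

By (S.10), (S.11) and $L(t)^2J(x)\le1$, for small $\eta$,
$$-\log\det(I-R)\le2\sum_\nu R_\nu\le C\eta^2m_0\{L(t)^2J(x)+1\}\le(q_1/4)\log p.$$
Lemma 6 gives $\mathrm{TV}(P_1,Q_1)\le1/16$, where $Q_1$ makes $(X_1,y)$ independent of $X_{-1}$. Finally, by (S.11),
$$\mathrm{KL}(Q_1,Q_0)=-\tfrac12\sum_\nu\log(1-\varrho_\nu^2)\le Ca^2J(x)\le C\eta^4.$$
Hence $\mathrm{TV}(P_0,P_1)\le1/4$ for small $\eta$. The coverage argument from part (ii), now with $a=\eta^2L(t)$, completes the proof. ∎

### S6. Proofs of the corollaries

The function $L$ is increasing, and $L(zt)\le zL(t)$ for $z\ge1$.

*Corollary 1.* Take $h=0$ in Theorem 2 and $q=\lfloor s/4\rfloor$ in Theorem 3. Lemma 5(b) gives $r(q\log p)\asymp r(m_0)$. Hence
$$t(\rho,0)=\min\{r(m_0),\rho+\tau(\log p)\},\qquad t_-\asymp\min\{r(m_0),\rho+\tau(1)\}.$$
These have the same order when $\rho\ge\tau(\log p)$. The case without sources is $\rho=\infty$. The comment after the corollary follows from Lemma 5(a).

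*Corollary 2.* Suppose $\int1/f<\infty$. Then $J(x)\asymp n/(1+x)$ and $r(m_0)\asymp\sqrt{m_0/n}$. Also $\tau(1)\ge cn^{-1/2}$, because $\int_0^1du/f^*(u)\ge1/\{n\tau(1)^2\}$. For both $t=t_-$ and $t=t(\rho,0)$, it follows that
$$L(t)\asymp n^{-1/2}+t\sqrt{m_0/n}.$$
This proves the first half of (iii). If $f$ is bounded below, both values of $t$ have order $r(m_0)$, which proves (i).

If $\int1/f=\infty$, then $J(x)/n\to\infty$ as $x\downarrow0$. This proves the second half of (iii).

For (ii), take $p=n^3$ and $m_0\asymp n$. Then $L(r(m_0))\asymp1$, whereas $L(t(0,0))\le\tau(\log p)\to0$.

*Corollary 3.* Integration gives $J(x)\asymp nx^{1/(2d)-1}$ for $x\le1$, and $J(x)\asymp n/x$ for $x\ge1$. The formulas for $r$ and $L$ follow.

Put $m_*=n(h^2\log p/n)^{1/(2d+1)}$, so that $m_*\ge\log p$. Taking $m=m_*$ in (3.2) when $m_*\le m_0$, and using $r(m_0)$ otherwise, gives $t(0,h)\le Ct_h$.

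In Theorem 3, take $q=\min\{\lfloor m_*/\log p\rfloor,\lfloor s/4\rfloor\}$ and $\rho=h/\sqrt q$. The resulting contrast has $|\delta|_1\le h$, and $t_-\ge ct_h$. ∎

## References

Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *The Annals of Statistics*, 43:1535–1567.

Belloni, A., Chernozhukov, V., and Wang, L. (2011). Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika*, 98:791–806.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *The Annals of Statistics*, 45:615–646.

Chen, S., Li, S., Zhang, B., and Ye, T. (2025). Minimax rates and adaptivity in combining experimental and observational data. *Journal of Causal Inference*, 13.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. (2015). Preserving statistical validity in adaptive data analysis. *Proceedings of the 47th ACM Symposium on Theory of Computing*, 117–126.

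Gao, Z., Lee, J. H., Mei, Z., and Shi, Z. (2024). LASSO inference for high dimensional predictive regressions. *arXiv:2409.10030*.

Hannan, E. J. (1963). Regression for time series. In *Time Series Analysis* (M. Rosenblatt, ed.), 17–37. Wiley, New York.

Jain, P., Tewari, A., and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *Neural Information Processing Systems*, 27.

Kotekal, S. and Gao, C. (2023). Sparsity meets correlation in Gaussian sequence model. *arXiv:2312.09356*.

Li, S., Cai, T. T., and Li, H. (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. *Journal of the Royal Statistical Society Series B*, 84:149–173.

Li, S., Zhang, L., Cai, T. T., and Li, H. (2024). Estimation and inference for high-dimensional generalized linear models with knowledge transfer. *Journal of the American Statistical Association*, 119:1274–1285.

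Liu, Z., Jia, S., and Guo, X. (in press). Statistical inference for high-dimensional time dependent linear models with knowledge transfer. *Statistica Sinica*, doi:10.5705/ss.202025.0335.

Mastroianni, G. and Totik, V. (2000). Weighted polynomial inequalities with doubling and $A_\infty$ weights. *Constructive Approximation*, 16:37–71.

Mei, Z. and Shi, Z. (2024). On LASSO for high dimensional predictive regression. *Journal of Econometrics*, 242:105809.

Meng, X. and Li, Y. (2026). Fundamental limits of honest inference with heterogeneous transfer sources. *arXiv:2611.14684*.

Nickl, R. and van de Geer, S. (2013). Confidence sets in sparse regression. *The Annals of Statistics*, 41:2852–2876.

Nobari, K. S. and Gibberd, A. (2024). $\ell_1$-regularized generalized least squares. *arXiv:2405.10719*.

Tian, Y. and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. *Journal of the American Statistical Association*, 118:2684–2697.

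van de Geer, S., Bühlmann, P., Ritov, Y., and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *The Annals of Statistics*, 42:1166–1202.

Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electronic Journal of Statistics*, 6:38–90.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society Series B*, 76:217–242.

Zrnic, T. and Jordan, M. I. (2023). Post-selection inference via algorithmic stability. *The Annals of Statistics*, 51:1666–1691.
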